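# Provable Disappearance of In-Context Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer pretrained for policy evaluation can come to run temporal difference (TD) learning in its forward pass. The weights that do so are known to minimize the pretraining loss in the limit of large depth. This paper asks whether pretraining, having found these weights, keeps them. We prove that it does not. We start a deep looped linear Transformer exactly at the in-context TD weights and continue multi-task TD or Monte Carlo pretraining on fresh tasks, with the exact model in the prompt. The pretraining error stays at the order of the learning rate. The weights nevertheless follow an explicit differential equation whose clock is the sum of the squared learning rates. For generic task distributions, and for Boyan's chain at all but isolated discount factors, this motion makes the in-context algorithm inconsistent on sampled trajectories. For some distributions of $n$-state tasks, the error with an infinitely long context exceeds that of predicting zero by a factor of order $n$. The network still computes correct values from a model, but it no longer learns them from experience.

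## 1 Introduction

In in-context reinforcement learning (ICRL, Laskin et al., 2023), a network with frozen parameters improves on a new task by reading its own experience. The best understood case is policy evaluation. Wang et al. (2025a) identify parameters $\theta^{\rm TD}$ with which each layer of a linear Transformer performs one batch TD update. Wang et al. (2025b) prove that, as the depth grows, $\theta^{\rm TD}$ drives the norm of the expected update (NEU) to zero, under both multi-task TD and multi-task Monte Carlo (MC) pretraining.

Two features of the latter work motivate ours. First, the NEU measures only the mean of the update. At $\theta^{\rm TD}$ the mean is exponentially small in the depth, but the sampled updates are not small. Second, the Transformer is pretrained on prompts that contain the exact transition matrix and is evaluated on prompts that contain a sampled trajectory. Many in-context algorithms are exact on the first kind of prompt and wrong on the second, and the pretraining loss barely distinguishes them from TD. This leaves two questions.

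(i) Once in-context TD has emerged, does pretraining stay there?

(ii) If not, can the network still learn from experience?

We give pretraining the most favorable start, $\theta^{\rm TD}$ itself, and answer both questions in the negative. We make three contributions.

1. **(Pretraining Time Drift)** The parameters follow an explicit ordinary differential equation (ODE) in the time $\sum_k\alpha_k^2/b$, where $\alpha_k$ is the learning rate and $b$ the batch size. Without weight decay, this ODE has no rest point, for any task distribution in our class. It eventually violates every uniform geometric convergence bound for the forward pass.
2. **(Inference Time Inconsistency)** The drift creates a bias on sampled trajectories that no context length removes. We compute the bias to first order. It is nonzero for generic task distributions, and for Boyan's chain at all but isolated discount factors.
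3. **(Worse Than Predicting Zero)** On an open family of transition matrices, the resulting mean square value error is at least $(n-1)/7$ times that of the zero predictor, while the pretraining error is arbitrarily small.

## 2 Related Works

The closest work is Wang et al. (2025b), whose model, prompts and pretraining algorithms we adopt. Xie et al. (2026a,b) extend the global minimizer result to chain of thought and to softmax attention. These results concern the expected update at a fixed parameter. Zhao et al. (2026) observe that rescaling the in-context step size gives a continuum of minimizers at infinite depth, and restore identifiability with additional supervision. Liang and Lai (2026) and Mo et al. (2026) analyze training under losses that imitate a teacher's update. Our work differs in that (1) we follow the stochastic pretraining iterates among the minimizers, and (2) we determine the effect of this motion on in-context learning. Wang et al. (2025a) already showed that linear Transformers can implement the residual gradient method, whose double sampling bias is due to Baird (1995). We show that pretraining introduces a bias of this kind on its own.

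Singh et al. (2023) discovered experimentally that supervised in-context learning can be transient. Later accounts explain this through competition with an in-weights strategy that is favored by the loss or by regularization (Chan et al., 2024; Nguyen and Reddy, 2024; Singh et al., 2025). In our setting the initial parameter already has vanishing error, every task is fresh, and no regularization is needed.

The principle that noise produces a slow drift along a manifold of equilibria goes back to Katzenberger (1991). Blanc et al. (2020), Damian et al. (2021) and Li et al. (2022) develop it for stochastic gradient descent, and Theorem 1 is an instance of it. Multi-task TD is not a gradient method, and our manifold is exact only at infinite depth. We therefore give a direct quantitative proof, using a perturbed test function (Kushner and Yin, 2003). We borrow the link between scale invariance and norm growth from Arora et al. (2019), and the view of weight decay as a time change from Li and Arora (2020).

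## 3 Preliminaries

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product. The all-ones vector is $\mathbf 1$, and $\phi_s$ is the one-hot vector of state $s$.

### 3.1 Policy Evaluation

Fix $n\ge2$ states and a discount factor $\gamma\in(0,1)$. A task consists of an ergodic transition matrix $P$ and a reward vector $r$. Its value function is $v=Rr$, where $R\doteq(I-\gamma P)^{-1}$. Let $\mu$ be the stationary distribution and $D\doteq\operatorname{diag}(\mu)$. The mean square value error of an estimate $w$ is $\mathrm{MSVE}(w)\doteq(w-v)^\top D(w-v)$. The matrix

$$\Gamma\doteq D-P^\top DP=\sum_s\mu(s)\operatorname{Cov}(\phi_{S'}\mid S=s)$$

is positive semidefinite. It is nonzero because an ergodic chain is not deterministic.

**Assumption 1.** Under the task distribution, $P\sim\Delta(p)$ is almost surely ergodic and invertible. The reward $r\sim\Delta(r)$ is independent of $P$, is bounded, has a density, and has the same law as $-r$.

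This assumption is in force throughout, and $\mathcal P$ denotes the compact support of $\Delta(p)$.

The version of Boyan's chain (Boyan, 1999) used by Wang et al. (2025b) is defined for $n\ge 3$ as follows. State $i\le n-2$ moves to $i+1$ with a uniformly drawn probability, and to $i+2$ otherwise. State $n-1$ moves to $n$. Row $n$ of $P$ is a normalized uniform random vector, and $r$ is uniform on $[-1,1]^n$. Assumption 1 holds. In particular, expanding $\det P$ along the first column leaves a triangular matrix with positive diagonal.

### 3.2 Linear Transformer and Prompts

We use the looped parameter space of Wang et al. (2025b), in which $\theta=(u,A)\in\mathbb R^{2n}\times\mathbb R^{2n\times2n}$. A prompt consists of context tokens $(x_i,y_i)\in\mathbb R^{2n}\times\mathbb R$ and a query token with $x=(\phi_s;0)$ and $y=0$. Each layer updates every token $(x,y)$ by

$$y\leftarrow y+\kappa\sum_i(y_i+u^\top x_i)\,x_i^\top Ax,$$

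where the sum runs over the context. The output $\mathrm{TF}_L(s;\theta)$ is minus the query's $y$ after $L$ layers. There are two kinds of prompt.

- The **model prompt** is used for pretraining. The $x_i$ are the columns of $X\doteq[I;\gamma P^\top]\in\mathbb R^{2n\times n}$, the $y_i$ are the entries of $r$, and $\kappa=1$.
- The **trajectory prompt** is used for evaluation. It has $x_i=(\phi_{S_i};\gamma\phi_{S_{i+1}})$ and $y_i=r(S_i)$ for $0\le i<m$. We take $\kappa=1/m$, as in Wang et al. (2025a).

We change coordinates by writing

$$A^\top=\begin{bmatrix}U/\sqrt2-W\\ U/\sqrt2+W\end{bmatrix},\qquad W=[W_1\ \ W_2]\in\mathbb R^{n\times2n},\qquad e\doteq(U,u).$$

Then $\theta^{\rm TD}$ is the point with $e=0$ and $W=W^{\rm TD}\doteq[I\ \ 0]$.

**Lemma 1.** *Let $G=\kappa\sum_ix_ix_i^\top$ and $j=\kappa\sum_ix_iy_i$. Define $z_0=0$ and*

$$z_{l+1}=z_l+j+Gu+GA^\top z_l.\tag{1}$$

*The vector of outputs over all queries is $(W-U/\sqrt2)z_L$. On the model prompt it equals*

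$$f_L\doteq K\sum_{l<L}(I-B)^l(r+X^\top u),\qquad K\doteq(W-U/\sqrt2)X,\quad B\doteq K-\gamma P(W+U/\sqrt2)X.$$

The proof is in Appendix A.1. When $e=0$, each layer multiplies the TD error of a transition $(s,s')$ by $W_1\phi_s+\gamma W_2\phi_{s'}$. Thus $W=[I\ \ 0]$ is TD, and $W=[I\ \ {-I}]$ is the residual gradient method. On the model prompt, $e=0$ gives

$$f_L-v=-RM^Lr,\qquad M(W,P)\doteq I-(I-\gamma P)WX.$$

Every $W$ in the open set

$$\Omega\doteq\{W:\ M(W,P)\text{ has spectral radius less than }1\text{ for all }P\in\mathcal P\}$$

is therefore exact at infinite depth. We have $W^{\rm TD}\in\Omega$ because $M(W^{\rm TD},P)=\gamma P$.

### 3.3 Multi-Task TD and MC

At step $k$ we draw a fresh task and a stationary trajectory $S_0,\dots,S_b$. Using the model prompt, we update

$$\theta_{k+1}=\Big(1-\frac{\lambda\alpha_k^2}{b}\Big)\theta_k+\frac{\alpha_k}{b}\sum_{i<b}\delta_i\nabla_\theta\mathrm{TF}_L(S_i;\theta_k).\tag{2}$$

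For TD, $\delta_i=r(S_i)+\gamma\mathrm{TF}_L(S_{i+1};\theta_k)-\mathrm{TF}_L(S_i;\theta_k)$. For MC, $\delta_i$ is an independently sampled return from $S_i$ minus $\mathrm{TF}_L(S_i;\theta_k)$. The NEU is $|\mathbb E[\delta_0\nabla_\theta\mathrm{TF}_L(S_0;\theta)]|$. The case $\lambda=0$ is the update of Wang et al. (2025b). We allow $\lambda\ge0$ to include weight decay on the scale of the drift studied below.

The two algorithms enter our analysis through a matrix $Q$ and a vector $\sigma^2$ of target variances:

$$\begin{aligned}\text{TD:}\quad&Q=I-\gamma P,&&\sigma^2(s)=\sigma^2_{\rm TD}(s)\doteq\gamma^2\operatorname{Var}(v(S')\mid S=s),\\ \text{MC:}\quad&Q=I,&&\sigma^2=(I-\gamma^2P)^{-1}\sigma_{\rm TD}^2.\end{aligned}$$

The MC formula holds because the return minus $v(S_0)$ is a discounted sum of orthogonal TD errors. Note that $\mu^\top\sigma^2$ equals $\gamma^2v^\top\Gamma v$ for TD and $\gamma^2v^\top\Gamma v/(1-\gamma^2)$ for MC.

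## 4 Pretraining Time Drift

This section answers Question (i). Noise keeps $e$ fluctuating at the scale $\sqrt{\alpha_k}$, and these fluctuations push $W$ in a definite direction. We first define that direction.

Let $\mathcal X$ be the span of the columns of $X$ over all $P\in\mathcal P$. Let $\mathcal U$ be the space of $n\times2n$ matrices with rows in $\mathcal X$. Suppose $WX$ is invertible for all $P\in\mathcal P$, as it is for $W\in\Omega$, and set

$$Y\doteq X(WX)^{-1},\qquad\Lambda_U\doteq\sqrt2\,\gamma RPUY.$$

The vector $\Lambda_Uv$ is the first-order value error caused by $U$. Define operators $H$ and $N$ on $\mathcal U$ by

$$\langle U',HU\rangle\doteq\mathbb E\big[(\Lambda_{U'}v)^\top DQ\Lambda_Uv\big],\qquad\langle U',NU\rangle\doteq\mathbb E\sum_s\mu(s)\sigma^2(s)(\Lambda_{U'}v)_s(\Lambda_Uv)_s.$$

Let $\Sigma$ solve $H\Sigma+\Sigma H^\top=N$. All three operators are extended by zero on $\mathcal U^\perp$. With $U\sim\mathcal N(0,\Sigma)$ independent of the task, the drift is

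$$F(W)\doteq\tfrac12\,\mathbb E\big[\Lambda_U^\top DQ\Lambda_U\,vv^\top Y^\top\big].\tag{3}$$

Let $W(t)$ solve

$$\dot W=F(W)-\lambda W,\qquad W(0)=W^{\rm TD},\tag{4}$$

and let $[0,T^*)$ be the maximal interval on which it stays in $\Omega$.

**Theorem 1.** *Fix $b\ge1$, $\lambda\ge0$ and $T<T^*$. There are constants $\alpha_*>0$, $C$ and $\rho<1$ with the following property. Let $\alpha\le\alpha_*$, let $\alpha_0,\dots,\alpha_{\bar k-1}\in(0,\alpha]$, and put $t_k\doteq\sum_{i<k}\alpha_i^2/b$. Suppose that $t_{\bar k}\le T$ and*

$$\rho^{2L}\Big(1+\sum_{k<\bar k}\alpha_k\Big)\le\alpha.$$

*Run (2) from $\theta_0=\theta^{\rm TD}$. There is an event $\mathcal G$ of probability at least $1-C\sqrt\alpha$ such that*

$$\mathbb E\Big[1_{\mathcal G}\max_{k\le\bar k}|W_k-W(t_k)|\Big]\le C\sqrt\alpha,\qquad\max_{k\le\bar k}\mathbb E\big[1_{\mathcal G}|e_k|^2\big]\le C\alpha.$$

*On $\mathcal G$, the MSVE of $\theta_k$ on every model prompt in the support is at most $C(|e_k|^2+\alpha)$, and its NEU is at most $C(|e_k|+\sqrt\alpha)$.*

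For a constant learning rate, a depth of order $\log(1/\alpha)$ suffices, and the drift takes order $b/\alpha^2$ steps. The schedule matters only through $t_k$. Within the horizon of the theorem, annealing the learning rate slows the drift but does not undo it.

Two lemmas prepare the proof and the rest of the paper.

**Lemma 2.** *Let $c_Q=1-\gamma$ for TD and $c_Q=1$ for MC, and let $\bar\sigma^2$ be an upper bound on $\sigma^2(s)$ over all tasks and states.*

(a) *$H+H^\top$ is positive definite on $\mathcal U$, and $0\preceq\Sigma\preceq\bar\sigma^2I/(2c_Q)$. The map $F$ is smooth, and $F(cW)=c^{-3}F(W)$ for $c>0$.*

(b) *For every orthogonal projector $\Pi$ on $\mathbb R^{2n}$, with $U\sim\mathcal N(0,\Sigma)$,*

$$\mathbb E\big[(\Lambda_{U\Pi}v)^\top DQ\Lambda_Uv\big]=\gamma^2\,\mathbb E\sum_s\mu(s)\sigma^2(s)\,|\phi_s^\top RP|^2\,|\Pi Yv|^2.$$

**Lemma 3.** *Let $H_i\Sigma_i+\Sigma_iH_i^\top=N_i$, where the $\Sigma_i$ are symmetric and bounded, $H_i\to H$ and $N_i\to N$. Suppose $H=\Pi H\Pi$ and $N=\Pi N\Pi$ for an orthogonal projector $\Pi$ on whose range $H+H^\top\succ0$. Then $\Sigma_i\Pi$ converges to the unique solution of $H\Sigma+\Sigma H^\top=N$ with $\Sigma=\Pi\Sigma\Pi$.*

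*Consequently, $F$ is jointly continuous in $W$ and in $\Delta(p)$ under weak convergence, along any sequence for which $(WX)^{-1}$ is bounded on the supports.*

The lemmas are proved in Appendix A.2 and Theorem 1 in Appendix A.3. We next show that the drift never stops.

**Theorem 2.** *Let $\lambda=0$. There is $c>0$ such that, for $t<T^*$,*

$$\frac{d}{dt}|W|^2=\gamma^2\,\mathbb E\sum_s\mu(s)\sigma^2(s)\,|\phi_s^\top RP|^2\,|Yv|^2\ \ge\ \frac{c}{|W|^2}.\tag{5}$$

*Moreover, for every $C$ and every $\rho<1$ there is $T<T^*$ such that, at each $t\in[T,T^*)$, the bound $|M(W(t),P)^l|\le C\rho^l$ fails for some $P\in\mathcal P$ and $l\ge1$.*

The proof is in Appendix A.4. Intuitively, rescaling $A$ leaves the infinite-depth prediction unchanged. Every update is therefore orthogonal to $A$ and increases its norm. The argument for Theorem 2 applies from any starting point in $\Omega$, so pretraining retains none of these exact solutions. At any given $W$, the growth rate (5) is larger for MC than for TD.

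Weight decay does not change the direction of travel. If $W^0$ solves (4) with $\lambda=0$, then by Lemma 2(a) the solution for $\lambda>0$ is

$$W(t)=e^{-\lambda t}\,W^0\Big(\frac{e^{4\lambda t}-1}{4\lambda}\Big).\tag{6}$$

Up to scale, weight decay traverses the same path faster.

## 5 Inference Time Inconsistency

We now turn to Question (ii). Fix an ergodic test task. For a stationary transition $(S,S')$, let $x=(\phi_S;\gamma\phi_{S'})$ and $J\doteq\mathbb E[x(\phi_S-\gamma\phi_{S'})^\top]$. When $I-WJ$ has spectral radius less than one, we define

$$w(W)\doteq v+\gamma^2(WJ)^{-1}W_2\Gamma v.\tag{7}$$

The next lemma identifies $w(W(t))$ as the prediction of the actual pretrained network.

**Lemma 4.** *Fix $t<T^*$ such that $w(W(t))$ is defined. Run (2) from $\theta^{\rm TD}$ for $\lfloor bt/\alpha^2\rfloor$ steps with constant learning rate $\alpha$. Let $\alpha\to0$, with $L/\log(1/\alpha)\to\infty$ and $L\sqrt\alpha\to0$. Then, in probability, the pretraining MSVE and the NEU tend to zero, while the infinite-context limit of the outputs on the trajectory prompt tends to $w(W(t))$.*

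The proof is in Appendix A.5. The second term of (7) is a double sampling bias. The model prompt conceals it by replacing each next state with its expectation. The bias is unchanged when $W$ is rescaled, so no other step size at inference time removes it.

Let $F_2$ denote the right $n\times n$ block of $F(W^{\rm TD})$.

**Theorem 3.** *For every ergodic test task and every $\lambda\ge0$, $w(W(t))$ is defined for small $t$, and*

$$w(W(t))-v=t\,\gamma^2RD^{-1}F_2\Gamma v+O(t^2).\tag{8}$$

*For both TD and MC, the leading coefficient is nonzero in the following cases.*

(a) *Fix $\gamma$, $\Delta(r)$ and any nonempty Borel set of ergodic invertible transition matrices. Among the distributions $\Delta(p)$ on this set, those with $F_2$ invertible form a set that is weakly open and dense in total variation. For these distributions, the coefficient is nonzero on every test task with $\Gamma v\ne0$.*

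(b) *For Boyan's chain, and all $\gamma$ outside a set with no accumulation point in $(0,1]$, the coefficient is nonzero on almost every task from the pretraining distribution.*

The proof is in Appendix A.6. The condition $\Gamma v\neq0$ says only that the TD target is random at some state. Lemma 4 and Theorem 3 together give a test MSVE of order $t^2$ that does not vanish with the learning rate, the depth or the context length.

Wang et al. (2025b) remark that TD and MC leave similar patterns in the weights, and speculate that the two methods converge to the same point. The proof of part (b) gives a related exact statement.

**Corollary 1.** *For Boyan's chain, as $\gamma\to1$, the matrices $(1-\gamma)^4F^{\rm TD}(W^{\rm TD})$ and $(1-\gamma)^4(1-\gamma^2)F^{\rm MC}(W^{\rm TD})$ converge to the same nonzero limit.*

At long horizons, therefore, the two methods leave $\theta^{\rm TD}$ in the same direction, and MC leaves faster by the factor $1/(1-\gamma^2)$.

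Theorem 3 describes the onset of the bias. Our last result shows that the bias can become large.

**Theorem 4.** *Fix $n\ge2$ and let $r$ be uniform on $[-1,1]^n$. For sufficiently small $\epsilon>0$, let $\gamma=1-\epsilon^2$ and $P_0=(1-\epsilon)I+\epsilon\mathbf 1\mathbf 1^\top/n$. The following hold for both TD and MC, with test tasks drawn from the pretraining distribution.*

(a) *Let $\lambda=0$. There are a time $T$ and a neighborhood of $P_0$ such that every $\Delta(p)$ supported in that neighborhood has $T<T^*$, has $w(W(T))$ defined on all its tasks, and satisfies*

$$\mathbb E\,\mathrm{MSVE}\big(w(W(T))\big)\ \ge\ \frac{n-1}{7}\,\mathbb E\,\mathrm{MSVE}(0).\tag{9}$$

(b) *If $\Delta(p)$ is the point mass at $P_0$, there is $\lambda>0$ for which $T^*=\infty$, $W(t)$ converges, and (9) holds for all sufficiently large $T$.*

The proof is in Appendix A.7.

The source of the drift can be isolated. Suppose the TD target uses $\sum_{s'}P(s,s')\mathrm{TF}_L(s';\theta)$ in place of a sampled next state, which is possible because the model prompt contains $P$. The NEU is unchanged. The proof of Theorem 1 then applies with $\sigma^2=0$, so $F=0$. For $\lambda=0$, the parameters now stay within $O(\sqrt\alpha)$ of $\theta^{\rm TD}$ over the same horizon. Two algorithms with identical NEU can thus differ in whether they preserve ICRL.

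## 6 Limitations and Future Works

We use the linear attention and sparse looped parameterization of Wang et al. (2025b). We analyze the plain update (2), whereas their experiments use Adam, and we report no experiments of our own. Our results concern small learning rates and at least logarithmic depth. In shallower networks the finite-depth error competes with the drift. We also do not describe pretraining beyond $T^*$.

Theorem 3(b) does not locate the exceptional discount factors, if any exist, so it makes no claim about a particular value such as $0.9$. Finally, the inconsistency relies on pretraining with model prompts. It remains open what the drift does when the pretraining prompts are themselves sampled.

## 7 Conclusion

Minimizing the pretraining loss does not make in-context TD a resting point of pretraining. Noise in the targets moves a deep Transformer through a family of algorithms that are all exact on the pretraining prompts. Generically, this motion makes the network inconsistent on sampled experience, and in some cases it makes the network much worse than predicting zero. The pretraining error and the NEU remain small throughout.

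## A Proof of Theoretical Results

### A.1 Lemma 1

We claim that after $l$ layers, a token that started as $(x,y)$ has last entry $y+x^\top A^\top z_l$. If this holds at layer $l$, the next layer adds

$$(j+GA^\top z_l+Gu)^\top Ax=x^\top A^\top(z_{l+1}-z_l),$$

which proves the claim by induction. Taking $x=(\phi_s;0)$ gives the output.

On the model prompt, $G=XX^\top$ and $j=Xr$. Since $X^\top A^\top X=-B$, we have $z_l=X\zeta_l$, where $\zeta_0=0$ and $\zeta_{l+1}=(I-B)\zeta_l+r+X^\top u$. The output is $K\zeta_L=f_L$. ∎

### A.2 Lemmas 2 and 3

**Lemma 2(a).** Write $|x|_D^2=x^\top Dx$. Jensen's inequality gives $|Px|_D\le|x|_D$ (Tsitsiklis and Van Roy, 1997). Hence

$$x^\top DQx\ge c_Q|x|_D^2,\qquad\langle U,HU\rangle\ge c_Q\,\mathbb E|\Lambda_Uv|_D^2.\tag{10}$$

Suppose the last expectation is zero. Given $P$, the vector $v$ has a density, so $\Lambda_U=0$ almost surely. The matrices $R$, $P$ and $WX$ are invertible, so $UX=0$ almost surely, and hence on all of $\mathcal P$. For $U\in\mathcal U$ this forces $U=0$.

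The Lyapunov equation therefore has the unique solution $\Sigma=\int_0^\infty e^{-tH}Ne^{-tH^\top}dt$ on $\mathcal U$, and it is smooth in $W$. By (10), $N\preceq\bar\sigma^2(H+H^\top)/(2c_Q)$. The bound on $\Sigma$ follows because $\int_0^\infty e^{-tH}(H+H^\top)e^{-tH^\top}dt=I$ on $\mathcal U$.

Replacing $W$ by $cW$ divides $Y$ and $\Lambda_U$ by $c$, and divides $H$ and $N$ by $c^2$. It leaves $\Sigma$ unchanged, so it divides $F$ by $c^3$.

**Lemma 2(b).** Let $\hat\Pi$ be the orthogonal projector $U\mapsto U\Pi$. By the Lyapunov equation, the left side equals $\operatorname{tr}(\hat\Pi H\Sigma)=\frac12\operatorname{tr}(\hat\Pi N)$. To evaluate the trace, use

$$(\Lambda_Uv)_s=\big\langle U,\ \sqrt2\,\gamma\,(RP)^\top\phi_s(Yv)^\top\big\rangle.\qquad∎$$

**Lemma 3.** Any limit point $\Sigma'$ of the $\Sigma_i$ satisfies $H\Sigma'+\Sigma'H^\top=N$. Multiplying by $\Pi$ on both sides shows that $\Pi\Sigma'\Pi=\Sigma$. Multiplying by $I-\Pi$ on the right gives $H\Sigma'(I-\Pi)=0$, so $\Pi\Sigma'(I-\Pi)=0$. By symmetry, $\Sigma'\Pi=\Sigma$.

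For the last statement, the integrands defining $H$, $N$ and $F$ are bounded, and they are continuous at every ergodic $P$. The covariances are bounded by Lemma 2(a). Take $\Pi$ to be the projector onto the space $\mathcal U$ of the limiting distribution. Under that distribution, $\Lambda_U$ depends only on $\Pi U$, so the convergence of $\Sigma_i\Pi$ gives the convergence of (3). ∎

### A.3 Theorem 1

**Step 1: expansion near the path.** Choose $c_0>0$ small, and consider the tube of parameters with $|e|\le2c_0$ and $W$ within $2c_0$ of $\{W(t):t\le T\}$. By compactness, there is $\rho<1$ such that $I-B$ has spectral radius less than $\rho$ throughout the tube, for all $P\in\mathcal P$. All $O(\cdot)$ bounds below are uniform over the tube and the tasks.

Put $\varepsilon=\rho^L$. By hypothesis,

$$\varepsilon^2\le\alpha,\qquad\varepsilon^2\sum_k\alpha_k\le\alpha,\qquad\sum_k\alpha_k^2\le bT.\tag{11}$$

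Cauchy's formula on the circle of radius $\rho$ shows that $(I-B)^L$ and its gradient are $O(\varepsilon)$. Thus $f_L$ and its gradient are within $O(\varepsilon)$ of those of the smooth function

$$f_\infty=KB^{-1}(r+X^\top u)=\big(I-\gamma P-\sqrt2\,\gamma PUXK^{-1}\big)^{-1}(r+X^\top u).$$

Let $\eta(e)\doteq\Lambda_Uv+RX^\top u$. Taylor expansion in $e$, together with $dY=-Y\,dW\,Y$, gives

$$\begin{aligned}f_L&=v+\eta(e)+O(|e|^2+\varepsilon),\\ \nabla_ef_L(s)&=\nabla_e\eta_s+O(|e|+\varepsilon),\\ \nabla_Wf_L(s)&=-\Lambda_U^\top\phi_s(Yv)^\top+O(|e|^2+\varepsilon).\end{aligned}\tag{12}$$

Given the task and $S_i=s$, the mean of $\delta_i$ is $-(Q(f_L-v))_s$. The claims about the MSVE and the NEU follow from this and (12).

The output depends on $e$ only through $UX$ and $X^\top u$, so $e_k$ stays in $\mathcal U\times\mathcal X$. Define $\bar H$ and $\bar N$ on this space as we defined $H$ and $N$, with $\eta(e)$ in place of $\Lambda_Uv$. The terms coupling $U$ to $u$ are odd in $r$, so they vanish. By (10), the $u$-block of $\bar H+\bar H^\top$ is also positive definite. Hence

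$$\mathcal L_W(\Xi)\doteq\bar H\Xi+\Xi\bar H^\top$$

is invertible, and the $U$-block of $\mathcal L_W^{-1}\bar N$ is $\Sigma$. Let $\mathcal B_W$ be the linear map on symmetric operators given by

$$\mathcal B_W(ee^\top)=\tfrac12\mathbb E[\Lambda_U^\top DQ\Lambda_Uvv^\top Y^\top],$$

where the expectation is over the task only. Then $F(W)=\mathcal B_W\mathcal L_W^{-1}\bar N$.

**Step 2: one update.** Let $\tau$ be the first $k\le\bar k$ with $|e_k|>c_0$ or $|W_k-W(t_k)|>c_0$, and let $\tau=\infty$ if there is none. For small $\alpha_*$, the iterates remain in the tube up to and including time $\tau$. We write $\mathbb E_k$ for expectation given the past, and abbreviate $e=e_k$.

In our coordinates, (2) uses the learning rate $\alpha_k$ for $e$ and $\alpha_k/2$ for $W$. On $\{k<\tau\}$, (12) yields

$$|\Delta e|=O(\alpha_k),\qquad|\Delta W|=O\big(\alpha_k(|e|+\sqrt\alpha)\big),\tag{13}$$

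$$\mathbb E_k\Delta e=-\alpha_k\bar He+O\big(\alpha_k(|e|^2+\varepsilon)+\alpha_k^2|e|\big),\tag{14}$$

$$\mathbb E_k[\Delta e\,\Delta e^\top]=\frac{\alpha_k^2}{b}\bar N+O\big(\alpha_k^2(|e|+\varepsilon)\big),\tag{15}$$

$$\mathbb E_k\Delta W=\alpha_k\mathcal B_{W_k}(ee^\top)-\frac{\lambda\alpha_k^2}{b}W_k+O\big(\alpha_k(|e|^3+\varepsilon|e|+\varepsilon^2)\big).\tag{16}$$

For (15), replace $f_L$ by $v$ in each $\delta_i$. The $b$ resulting terms $\delta_i\nabla_e\eta_{S_i}$ are uncorrelated. They are martingale differences for TD, and they are independent and centered given the task and trajectory for MC. In (16), the contribution of $RX^\top u$ is odd in $r$ and vanishes.

**Step 3: moments of $e$.** For $p\in\{2,3,4\}$,

$$|e+\Delta e|^p\le|e|^p+p|e|^{p-2}\langle e,\Delta e\rangle+C\big(|e|^{p-2}|\Delta e|^2+|\Delta e|^p\big).$$

We apply (13), (14), the positivity of $\bar H+\bar H^\top$, and Young's inequality. For small $c_0$ and $\alpha_*$, this gives on $\{k<\tau\}$

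$$\mathbb E_k|e_{k+1}|^p\le(1-c\alpha_k)|e_k|^p+C\alpha_k\big(\varepsilon^p+\alpha_k^{p/2}\big).\tag{17}$$

Induction with $p=2$, and telescoping with $p\in\{2,3\}$ and (11), give respectively

$$\mathbb E\big[1_{k<\tau}|e_k|^2\big]\le C\alpha,\qquad\sum_k\alpha_k\,\mathbb E\big[1_{k<\tau}|e_k|^p\big]\le C\alpha^{p/2-1}.\tag{18}$$

With $p=4$, the process $|e_{k\wedge\tau}|^4+C\sum_{i\ge k}\alpha_i(\varepsilon^4+\alpha_i^2)$ is a nonnegative supermartingale that starts at $O(\alpha)$. Hence $\Pr(\max_k|e_{k\wedge\tau}|^2>x)\le C\alpha/x^2$. Integrating over $x$,

$$\mathbb E\max_k|e_{k\wedge\tau}|^2\le C\sqrt\alpha.\tag{19}$$

**Step 4: averaging.** Define

$$\tilde W_k\doteq W_k+\mathcal B_{W_k}\mathcal L_{W_k}^{-1}(e_ke_k^\top).$$

By (14) and (15), the conditional mean increment of $ee^\top$ is $-\alpha_k\mathcal L_{W_k}(ee^\top)+\alpha_k^2\bar N/b$, up to an error

$$O\big(\alpha_k(|e|^3+\varepsilon|e|)+\alpha_k^2(|e|+\varepsilon)\big).$$

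After applying $\mathcal B_{W_k}\mathcal L_{W_k}^{-1}$, the first term cancels the first term of (16). The change in the map $\mathcal B_W\mathcal L_W^{-1}$ itself contributes $O(|\Delta W|\,|e_{k+1}|^2)$. Therefore

$$\mathbb E_k\Delta\tilde W=\frac{\alpha_k^2}{b}\big(F(W_k)-\lambda W_k\big)+\varrho_k,$$

$$|\varrho_k|\le C\alpha_k\big(|e|^3+\sqrt\alpha\,|e|^2+\varepsilon|e|+\varepsilon^2\big)+C\alpha_k^2\big(|e|+\sqrt\alpha\big).$$

By Cauchy–Schwarz, (11) and (18),

$$\varepsilon\sum_k\alpha_k\mathbb E[1_{k<\tau}|e_k|]\le C\varepsilon\Big(\sum_k\alpha_k\Big)^{1/2}\le C\sqrt\alpha.$$

The other terms are bounded directly by (11) and (18). Thus $\mathbb E\sum_{k<\tau}|\varrho_k|\le C\sqrt\alpha$.

By (13), $|\Delta\tilde W|\le C\alpha_k(|e|+\sqrt\alpha)$. The stopped martingale part of $\tilde W$ therefore has second moment $O(\alpha)$, and Doob's inequality bounds its expected maximum by $C\sqrt\alpha$. The difference $\tilde W_k-W_k$ is controlled by (19). The Euler sums for (4) on the grid $(t_k)$ have total error $O(\alpha^2)$.

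Since $F$ is Lipschitz on the tube, the discrete Gronwall inequality gives

$$\mathbb E\max_{k\le\tau\wedge\bar k}|W_k-W(t_k)|\le C\sqrt\alpha.$$

Together with (19) and Markov's inequality, this yields $\Pr(\tau\le\bar k)\le C\sqrt\alpha$. Take $\mathcal G=\{\tau=\infty\}$. ∎

### A.4 Theorem 2

Since $WY=I$, (3) gives $2\langle W,F(W)\rangle=\mathbb E[(\Lambda_Uv)^\top DQ\Lambda_Uv]$. The equality in (5) is now Lemma 2(b) with $\Pi=I$.

The rows of $RP$ sum to $1/(1-\gamma)$, so $|\phi_s^\top RP|^2\ge1/n$. Also $|Yv|\ge|v|/|W|$. The inequality in (5) therefore holds with

$$c=\frac{\gamma^4}{n}\,\mathbb E\big[|v|^2\,v^\top\Gamma v\big],$$

which is positive because $\Gamma\ne0$ and $v$ has a density.

The rows of $F$ lie in $\mathcal X$, so $W(t)\in W^{\rm TD}+\mathcal U$. Let $\mathcal K$ be the subset of this affine space on which $|M(W,P)^l|\le C\rho^l$ for all $l\ge1$ and all $P\in\mathcal P$. It is closed and contained in $\Omega$. It is also bounded, because the case $l=1$ bounds $WX$ for all $P\in\mathcal P$.

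If $T^*=\infty$, then (5) gives $|W(t)|^4\ge2ct$, so $W(t)$ eventually stays outside $\mathcal K$. If $T^*<\infty$, the maximal solution eventually stays outside every compact subset of $\Omega$. ∎

### A.5 Lemma 4

By Theorem 1, the final iterate $(W,e)$ satisfies $W\to W(t)$ and $L|e|\to0$ in probability, and the pretraining MSVE and NEU tend to zero.

For fixed parameters and depth, the output is a polynomial in $(G,j)$. By the ergodic theorem, its limit as $m\to\infty$ is given by (1) with $G=\mathbb E[xx^\top]$ and $j=\mathbb E[x\,r(S)]$. Since $GA^\top=-JW+O(|e|)$,

$$z_{l+1}=(I-JW)z_l+j+O\big(|e|(1+|z_l|)\big).$$

The powers

$$(I-JW)^l=I-J\sum_{i<l}(I-WJ)^iW$$

are uniformly bounded for $W$ near $W(t)$. By Gronwall's inequality, $|z_l|=O(L)$ for $l\le L$ whenever $L|e|\le1$. Consequently,

$$Wz_{l+1}=(I-WJ)Wz_l+Wj+O(L|e|).$$

This recursion is stable, so the output $(W-U/\sqrt2)z_L$ equals $(WJ)^{-1}Wj+o(1)$. Finally,

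$$j-Jv=\mathbb E\big[x\,(r(S)+\gamma v(S')-v(S))\big]=(0;\ \gamma^2\Gamma v),$$

which shows that $(WJ)^{-1}Wj=w(W)$. ∎

### A.6 Theorem 3 and Corollary 1

At $W^{\rm TD}$ we have $WJ=D(I-\gamma P)$. Thus $I-WJ$ is nonnegative with row sums $1-(1-\gamma)\mu(s)<1$, and $w(W(t))$ is defined for small $t$. Since $W_2(t)=tF_2+O(t^2)$, (8) follows from (7). In the rest of this proof $W=W^{\rm TD}$, so $Y=X$.

**Part (a).** Openness follows from Lemma 3. For density, first let $\Delta(p)$ be a point mass at $P$. Then

$$F_2=\tfrac\gamma2\,Z\,\mathbb E[vv^\top]\,P,\qquad Z\doteq\mathbb E[\Lambda_U^\top DQ\Lambda_U].$$

The factors $\mathbb E[vv^\top]$ and $P$ are invertible. Suppose $x^\top Zx=0$. By (10), $UXx=0$ almost surely, so $\Sigma$ annihilates $U'=\mathbf 1(Xx)^\top$. The Lyapunov equation then gives

$$0=\langle U',NU'\rangle=\frac{2\gamma^2}{(1-\gamma)^2}\,\mathbb E\big[(\mu^\top\sigma^2)(x^\top X^\top Xv)^2\big].$$

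We have $\mu^\top\sigma^2>0$ almost surely, $v$ has a density, and $X^\top X$ is invertible. Hence $x=0$. So $Z$ is invertible, and therefore so is $F_2$.

Now take any $\Delta(p)$, and mix it with weight $\pi\in(0,1)$ on such a point mass. The space $\mathcal U$ does not depend on $\pi$, and $H$ and $N$ are affine in $\pi$. Thus $\det F_2$ is a rational function of $\pi$. By Lemma 3, it has a nonzero limit as $\pi\to1$. It therefore has finitely many zeros, and it is nonzero for all sufficiently small $\pi>0$.

**Part (b) and Corollary 1.** Put $\epsilon=1-\gamma$. In Boyan's chain, state $n$ is reached from every state within $n-1$ steps. It follows that $|(Ry)_s-(Ry)_n|\le2(n-1)\|y\|_\infty$ for every vector $y$. Since $\mu^\top R=\mu^\top/\epsilon$,

$$R=\mathbf 1\mu^\top/\epsilon+O(1)$$

uniformly in the task. In particular, $\sigma_{\rm TD}^2$ is uniformly bounded.

As $\gamma\to1$, the vector $v-(\mu^\top r/\epsilon)\mathbf 1$ tends to $v_0\doteq\sum_{k\ge0}(P^k-\mathbf 1\mu^\top)r$. Hence $\mu^\top\sigma^2_{\rm TD}$ and every entry of $(1-\gamma^2)\sigma_{\rm MC}^2$ converge boundedly to $v_0^\top\Gamma v_0$. Row $n$ of $P$ is positive, so $\ker\Gamma=\operatorname{span}\{\mathbf 1\}$. The vector $v_0$ is nonconstant whenever $r$ is, so $v_0^\top\Gamma v_0>0$ almost surely.

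In the limits below, $X$ is evaluated at $\gamma=1$. Define

$$\psi\doteq\sqrt2\,(\mu^\top r)\,\mu(X\mathbf 1)^\top,\qquad\hat H\doteq\mathbb E[\psi\otimes\psi],\qquad\hat N\doteq\mathbb E[(v_0^\top\Gamma v_0)\,\psi\otimes\psi].$$

We have $\epsilon\Lambda_U\to\sqrt2\,\mathbf 1\mu^\top UX$ and $\epsilon v\to(\mu^\top r)\mathbf 1$. For TD we also have $Q\Lambda_U=\sqrt2\,\gamma PUX$. Bounded convergence gives

$$\begin{aligned}\text{TD:}\quad&\epsilon^3H\to\hat H,&&\epsilon^4N\to\hat N,\\ \text{MC:}\quad&\epsilon^4H\to\hat H,&&\epsilon^4(1-\gamma^2)N\to\hat N.\end{aligned}$$

By Lemma 2(a), the rescaled covariances $\epsilon\Sigma^{\rm TD}$ and $(1-\gamma^2)\Sigma^{\rm MC}$ are bounded. Lemma 3 shows that, on the range of $\hat H$, both converge to the solution $\hat\Sigma$ of $\hat H\hat\Sigma+\hat\Sigma\hat H=\hat N$.

The limiting integrand of (3) is a linear function of $U$ times $\langle\psi,U\rangle$, and $\psi$ lies in the range of $\hat H$ almost surely. Thus $\epsilon^4F^{\rm TD}$ and $\epsilon^4(1-\gamma^2)F^{\rm MC}$ both converge to

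$$\hat F=\mathbb E\big[(\mu^\top r)^2\,(\mu^\top UX\mathbf 1)\;X^\top U^\top\mu\,(X\mathbf 1)^\top\big],\qquad U\sim\mathcal N(0,\hat\Sigma).$$

Let $q=\phi_n-\phi_1$. The right block of $\hat F$ satisfies

$$\mathbf 1^\top\hat F_2\,q=\tfrac12\,\mathbb E\big[\langle\psi,U\rangle^2\;\mathbf 1^\top Pq\big].$$

Column $n$ of $P$ sums to more than $1$ and column $1$ sums to less than $1$, so $\mathbf 1^\top Pq>0$ almost surely. Moreover,

$$\mathbb E\langle\psi,U\rangle^2=\operatorname{tr}(\hat H\hat\Sigma)=\tfrac12\operatorname{tr}\hat N>0.$$

Hence $\mathbf 1^\top\hat F_2q>0$. This proves Corollary 1, and it shows that $\mathbf 1^\top F_2q>0$ for all $\gamma$ near $1$.

The operators $H$ and $N$ are real analytic in $\gamma\in(0,1)$. So is the projector $\Pi_{\mathcal U}$ onto $\mathcal U$, because $\mathcal X$ is the image of a fixed subspace under $\operatorname{diag}(I,\gamma I)$. The covariance $\Sigma$ is the unique solution of the Lyapunov equation with $H+I-\Pi_{\mathcal U}$ in place of $H$, so it is analytic as well. The zeros of $\gamma\mapsto\mathbf 1^\top F_2q$ therefore have no accumulation point in $(0,1]$.

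Away from these zeros, $F_2\Gamma\ne0$, because $q\in\mathbf 1^\perp=\operatorname{range}\Gamma$. Since $v$ has a density given $P$, we conclude that $F_2\Gamma v\ne0$ almost surely. ∎

### A.7 Theorem 4

We first solve (4) for the point mass at $P_0$ with $\lambda=0$. Let $\Pi_1=\mathbf 1\mathbf 1^\top/n$ and $\Pi_2=I-\Pi_1$, with ranks $d_1=1$ and $d_2=n-1$. The corresponding eigenvalues of $P_0$ are $\beta_1=1$ and $\beta_2=1-\epsilon$. Put

$$a_i=1-\gamma\beta_i,\qquad\omega_i=1+\gamma^2\beta_i^2.$$

Then $a_1=\epsilon^2$, $a_2\sim\epsilon$ and $\omega_i\to2$ as $\epsilon\to0$.

**The path.** The rows of $F$ lie in the column space of $X$, and $F$ is equivariant under relabeling of the states. Hence

$$W(t)=W^{\rm TD}+(\nu_1\Pi_1+\nu_2\Pi_2)X^\top$$

for scalar functions $\nu_i(t)$. The eigenvalues of $WX$ are $g_i=1+\omega_i\nu_i$, and those of $M$ are $1-a_ig_i$.

The matrix $\Pi=X\Pi_iX^\top/\omega_i$ is an orthogonal projector with $\Pi Y=Y\Pi_i$. By (3) and Lemma 2(b),

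$$d_i\dot g_i=\operatorname{tr}(\Pi_iFX)=\frac{\omega_i}{2g_i}\,\mathbb E\big[(\Lambda_{U\Pi}v)^\top DQ\Lambda_Uv\big]=\frac{\gamma^2\omega_i^2}{2g_i^3a_i^2}\,|\phi_1^\top RP_0|^2\,\mathbb E\big[(\mu^\top\sigma^2)\,|\Pi_ir|^2\big].$$

Here we used that $|\phi_s^\top RP_0|$ does not depend on $s$. Since $\Gamma$ is a multiple of $\Pi_2$, the factor $\mu^\top\sigma^2$ is a positive constant times $|\Pi_2r|^2$. Therefore

$$g_i(t)^4=1+c_it,\qquad c_i>0,\qquad\frac{c_1}{c_2}=\chi\,\frac{\omega_1^2a_2^2}{\omega_2^2a_1^2}=O(\epsilon^{-2}),$$

where $\chi>0$ depends only on $n$.

Choose $T$ so that $g_2(T)=1/a_2$. Then $g_1(T)^4=O(\epsilon^{-6})$, so $a_1g_1(T)=O(\sqrt\epsilon)$. Both $g_i$ increase with $t$, so the path stays in $\Omega$ on $[0,T]$.

**The test error.** For this task, $nJ=[I-\gamma P_0;\ \gamma(P_0-\gamma I)]$ and $nj=Xr$. The eigenvalues of $nWJ$ are thus

$$h_i=a_i+\nu_i\big(a_i^2+\gamma\beta_i(1-\gamma^2)\big),$$

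and $w(W)=\sum_i(g_i/h_i)\Pi_ir$. For $i=1$, this gives $h_1=a_1g_1$, so the first component of $w(W)$ is exact. At time $T$ we have $\nu_2\sim1/(2\epsilon)$, so $h_2\sim5\epsilon/2$. Both $h_i$ lie in $(0,1)$, so $w(W(T))$ is defined.

Since $g_2/h_2\sim2/(5\epsilon^2)$ and $\mathbb E|\Pi_ir|^2=d_i/3$,

$$\frac{\mathbb E\,\mathrm{MSVE}(w(W(T)))}{\mathbb E\,\mathrm{MSVE}(0)}=\frac{(n-1)(g_2/h_2-1/a_2)^2}{a_1^{-2}+(n-1)a_2^{-2}}\ \longrightarrow\ \frac{4(n-1)}{25}>\frac{n-1}{7}.$$

**Part (a).** Fix $\epsilon$ small enough that the ratio exceeds $(n-1)/7$. Take any sequence of distributions whose supports shrink to $P_0$. A small compact tube around the path above eventually lies in each of their sets $\Omega$. By Lemma 3, their drifts converge uniformly on this tube to the drift of the point mass. By Gronwall's inequality, their solutions converge uniformly on $[0,T]$. The spectral radius of $I-WJ$ and the two expected errors are continuous in $(W,P)$. Thus (9) holds eventually along every such sequence, which proves part (a).

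**Part (b).** Take $4\lambda=c_2a_2^4$. By (6), the eigenvalues of $WX$ now satisfy

$$g_i(t)^4=e^{-4\lambda t}+(1-e^{-4\lambda t})\,\frac{c_i}{4\lambda}.$$

They move monotonically from $1$ to $g_2=1/a_2$ and $g_1=O(\epsilon^{-3/2})$. Hence $T^*=\infty$, and $W(t)$ converges to $\sum_i(g_i/\omega_i)\Pi_iX^\top$.

At this limit,

$$h_i=\frac{g_i}{\omega_i}\big(a_i^2+\gamma\beta_i(1-\gamma^2)\big),$$

so $h_1=a_1g_1$ and $h_2\sim3\epsilon/2$. The error ratio tends to $4(n-1)/9$ as $\epsilon\to0$. For small $\epsilon$, continuity then gives (9) at all sufficiently large times. ∎
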